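\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FNP}{\operatorname{FNP}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FNR}{\operatorname{FNR}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{A Stein Phenomenon for Step-Down Multiple Testing: Inadmissibility and Uniform Domination by Sharply Minimax Procedures in Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
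\maketitle

\begin{abstract}
The Gavrilov--Benjamini--Sarkar (GBS) step-down procedure is sharply asymptotically minimax under Hamming loss and under $\FDP+\FNP$ loss, but its known admissibility concerns a different, componentwise loss. We settle the admissibility of step-down procedures under the first two losses, for two-sided tests of Gaussian means. Under independence, a step-down procedure is admissible for Hamming loss if and only if all but at most one of its critical values are equal. Hence the GBS and Holm procedures are admissible exactly when there are at most two hypotheses. The improvement can be of first order. For large $n$, a single procedure has smaller risk than Holm's at every nonzero mean vector and attains the sharp minimax benchmark whenever $\log n\ll s_n\ll n$, although Bonferroni's procedure cannot be improved at all. Under $\FDP+\FNP$ loss the critical dimension is again three. From four hypotheses onward, GBS can be improved in false discovery rate, type~I errors and missed signals simultaneously. Finally, for $n\ge3$, the maximum residual down procedure with strictly decreasing critical values is inadmissible under Hamming loss for every known covariance matrix. So are the Lasso, forward selection and penalized best subset selection for generic correlated designs.
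\end{abstract}

\section{Introduction}

Much of the decision theory of multiple testing has been developed in the Gaussian sequence model, where the data are
\[
X_i=\theta_i+Z_i,\qquad Z_i\stackrel{\mathrm{iid}}{\sim}N(0,1),\qquad i=1,\ldots,n,
\]
and the hypotheses are
\[
H_{0i}:\theta_i=0\qquad\text{versus}\qquad H_{1i}:\theta_i\ne0,\qquad i=1,\ldots,n.
\]
The classical procedures for this problem were designed to control an error rate. The step-down procedure of \citet{Holm1979} controls the familywise error rate. The step-up procedure of \citet{BH1995} and the step-down procedure of \citet{GBS2009}, called GBS below, control the false discovery rate (FDR). Whether they are good decision rules, once missed signals are also counted, is a separate question.

The asymptotic answers are favorable. \citet{BCFG2011} proved that the Benjamini--Hochberg procedure is asymptotically Bayes optimal under sparsity. \citet{ACR2024} found the sharp minimax risk under Hamming loss and $\FDP+\FNP$ loss, and showed that the same procedure attains it. For GBS, the corresponding results are due to \citet{GC2026b} and \citet{Ghosh2026}. The latter paper concludes that GBS combines asymptotic Bayes optimality, sharp minimaxity and finite-sample admissibility, while noting that these properties refer to different losses. Its admissibility holds for the vector loss, under which a competitor must be at least as good on every individual hypothesis. This leaves room for a competitor that makes fewer errors in total.

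Admissibility for the total number of errors was studied by \citet{CS2005a,CS2005b} for one-sided hypotheses. Under independence, they showed that single-step procedures are Bayes, that step-up procedures are inadmissible for every $n\ge2$, and that step-down procedures are limits of Bayes rules. They proved admissibility of the step-down procedure for $n=2$ with composite nulls. Under correlation, stepwise procedures based on marginal statistics can be inadmissible even for the vector loss \citep{CS2008}. This led \citet{CSX2009} to the maximum residual down (MRD) procedure. Recently, \citet{GC2026a} proved that a broad class of residual-based step-down procedures, containing MRD and GBS, consists of vector-admissible limits of Bayes rules. They state admissibility under total loss as an open problem, even for GBS under independence with $n\ge3$.

The present paper solves this problem. The answer parallels that of \citet{Stein1956a} for the estimation of a normal mean. There are four main results.

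First, we determine all admissible step-down procedures under independence and Hamming loss (Theorem~\ref{thm:class}). With strictly decreasing critical values, admissibility holds for $n\le2$ and fails for $n\ge3$.

Second, we show that the gain can be large (Theorem~\ref{thm:large}). At the sparse detection boundary with polynomially many signals, Holm's procedure misses almost all of them. Yet it is dominated on the whole of $\R^n$ by a procedure that attains the sharp minimax constant. For GBS at a vanishing level, the gain is of order $n$ at suitable dense mean vectors. Learning a threshold from the data in order to beat a fixed rule asymptotically is the idea of \citet{Robbins1951}. Here the domination is exact at every parameter value.

Third, inadmissibility for $n\ge3$ extends to MRD under every covariance matrix, and to the standard variable selection rules in correlated regression (Theorem~\ref{thm:dep}). \citet{JZZ2014} showed that the Lasso and subset selection can have suboptimal Hamming rates at particular signal configurations. Our result gives a rule that is better at every nonzero coefficient vector.

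Fourth, the phenomenon persists under $\FDP+\FNP$ loss, and for $n\ge4$ one can improve on GBS under both losses while keeping its FDR guarantee (Theorem~\ref{thm:fdr}). This differs from the improvements studied by \citet{SG2017}, \citet{Goeman2026} and \citet{SW2026}, which enlarge the rejection set subject to an upper bound on the FDR. Our procedure lowers the FDR itself.

The constructions share one mechanism. When one observation is very large, a step-down procedure rejects its hypothesis and applies another step-down rule to the rest. This smaller rule can be improved on any bounded set of means by changes near the flat pieces of its boundary, at the price of a loss outside that set. We let the bounded set grow with the large observation, and we repeat the construction for every coordinate. At any $\theta$, the gain attached to the largest mean then outweighs all the losses. The coordinate axes need a separate correction. For $n=2$ the mechanism is unavailable, because the remaining one-dimensional rule is Bayes.

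Section~\ref{sec:model} describes the model, the losses and the procedures. Section~\ref{sec:main} states the main results and proves them from a series of lemmas. Section~\ref{sec:discussion} discusses their scope. The lemmas are proved in the Appendix.

\subsection*{Notation}
Write $[n]=\{1,\ldots,n\}$, and let $e_1,\ldots,e_n$ be the coordinate vectors. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$. For $S\subseteq[n]$, $\R^S$ is the set of vectors vanishing outside $S$. The vector $\theta$ with coordinate $l$ removed is $\theta_{-l}$, and $\mu_1\ge\mu_2$ are the two largest of the numbers $|\theta_i|$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The Laplace transform of a function or signed measure $v$ is $\hat v(\theta)=\int e^{\theta\cdot u}v(du)$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

\section{Gaussian Model, Admissibility Framework, and Step-Down Procedures}
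\label{sec:model}

\subsection{Gaussian Model and Loss Functions}

We observe $X\sim N_n(\theta,\Sigma)$, where $\theta\in\R^n$ is unknown and $\Sigma$ is known and positive definite. Unless stated otherwise, $\Sigma=I$. Procedures may be randomized. A procedure $\psi$ chooses the rejection set $A\subseteq[n]$ with probability $\psi(A\mid X)$, and $\psi_i(X)$ is the probability that it rejects $H_{0i}$. With $S_\theta=\{i:\theta_i\ne0\}$, put
\[
V=|A\setminus S_\theta|,\qquad T=|S_\theta\setminus A|,\qquad
\FDP=\frac{V}{1\vee|A|},\qquad \FNP=\frac{T}{1\vee|S_\theta|}.
\]
The expectations of the last two quantities are $\FDR$ and $\FNR$. The Hamming risk is $R_H(\theta,\psi)=\E_\theta(V+T)$.

A procedure is \emph{admissible} if no procedure has risk at most as large for all $\theta$ and smaller for some $\theta$. We say that $\psi$ \emph{dominates $\varphi$ in both errors} if $\E_0\psi_i=\E_0\varphi_i$ for all $i$ and, for every $\theta\ne0$,
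\[
\E_\theta\psi_i<\E_\theta\varphi_i\quad\text{for all }i\notin S_\theta,
\qquad\qquad
\E_\theta T(\psi)<\E_\theta T(\varphi).
\]
This implies inadmissibility for every positive weighting of the two kinds of error.

For $a\in(0,\infty)^{s_n}$, let $\Theta(a,s_n)$ be the set of vectors with exactly $s_n$ nonzero coordinates, whose magnitudes are at least $a_1,\ldots,a_{s_n}$ in some order. Put $a_n^*=\sqrt{2\log(n/s_n)}$. If $s_n\to\infty$ and $n/s_n\to\infty$, then
\begin{equation}\label{eq:benchmark}
\inf_\psi\sup_{\theta\in\Theta(a,s_n)}\frac{R_H(\theta,\psi)}{s_n}=\Lambda_n(a)+o(1),
\qquad
\Lambda_n(a)=\frac1{s_n}\sum_{j=1}^{s_n}\bar\Phi(a_j-a_n^*);
\end{equation}
see \citet{ACR2024} and \citet[Theorem~4]{Ghosh2026}. The beta-min class $\Theta_b$ corresponds to $a_j=a_n^*+b$, for which $\Lambda_n(a)=\bar\Phi(b)$.

\subsection{Step-Down Procedures}

Fix critical values $c_1\ge\cdots\ge c_n>0$. The step-down procedure rejects the hypotheses with the $R$ largest values of $|X_i|$, where
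\[
R=\max\bigl\{r\ge0:\ \#\{i:|X_i|>c_j\}\ge j\text{ for all }1\le j\le r\bigr\}.
\]
Its rejection set grows when any $|X_i|$ increases. The Holm and GBS procedures at level $\alpha\in(0,1)$ are given respectively by
\[
2\bar\Phi(c_j)=\frac{\alpha}{n+1-j}
\qquad\text{and}\qquad
2\bar\Phi(c_j)=\frac{j\alpha}{n+1-j(1-\alpha)}.
\]
Both sequences $(c_j)$ are strictly decreasing. Bonferroni's procedure has constant critical values.

For general $\Sigma$, rescale the coordinates so that $\Omega=\Sigma^{-1}$ has unit diagonal, and put $U=\Omega X$. For $j\notin A$, define the standardized residual
\[
Z_{j\mid A}=\frac{U_j-\Omega_{jA}\Omega_{AA}^{-1}U_A}{(1-\Omega_{jA}\Omega_{AA}^{-1}\Omega_{Aj})^{1/2}}.
\]
The MRD procedure starts from $A=\emptyset$. It adds to $A$ the index maximizing $|Z_{j\mid A}|$ as long as the maximum exceeds $c_{|A|+1}$. For $\Sigma=I$ it is the ordinary step-down procedure. With the GBS critical values it is the MRD--GBS procedure of \citet{GC2026c}.

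\subsection{Perturbations of a Procedure}

Let $\varphi$ be nonrandomized, and view it as a function of $U$. A vector of functions $(v_i)$ is \emph{feasible} if $v_i\ge0$ where $\varphi_i=0$ and $v_i\le0$ where $\varphi_i=1$. Feasible vectors form a convex cone. If $d$ is feasible and $|d_i|\le1$, then $\varphi+d$ is a procedure, and its Hamming risk is $R_H(\theta,\varphi)-G(d,\theta)$, where
\[
G(d,\theta)=\sum_i\sigma_i(\theta)\,\E_\theta d_i,
\qquad \sigma_i(\theta)=\one\{\theta_i\ne0\}-\one\{\theta_i=0\}.
\]
Let $p_0$ be the density of $U$ at $\theta=0$. Then
\begin{equation}\label{eq:transform}
\E_\theta\{v_i(U)/p_0(U)\}=e^{-\theta^{\top}\Omega\theta/2}\,\hat v_i(\theta).
\end{equation}
Consequently, $\varphi$ is dominated in both errors if there is a feasible $v$, with $v/p_0$ bounded, whose transforms $H_i=\hat v_i$ satisfy
\begin{equation}\label{eq:goal}
H_i(0)=0,\qquad H_i(\theta)<0\ \text{ if }\theta_i=0,\ \theta\ne0,\qquad \sum_iH_i(\theta)>0\ \text{ if }\theta\ne0.
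\end{equation}

\section{Inadmissibility and Uniform Domination of Step-Down Procedures}
\label{sec:main}

\subsection{The Admissible Step-Down Procedures under Hamming Loss}

\begin{theorem}[Classification under Hamming loss]\label{thm:class}
A step-down procedure is admissible under Hamming loss if and only if
\[
c_2=\cdots=c_n\qquad\text{or}\qquad c_1=\cdots=c_{n-1}.
\]
In particular, at every level, the Holm and GBS procedures are admissible if and only if $n\le2$.
\end{theorem}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:class}}]
Let $\varphi$ be the step-down procedure, and suppose that $R_H(\cdot,\psi)\le R_H(\cdot,\varphi)$. Put $d=\psi-\varphi$ and $H_i(\theta)=\E_0(d_ie^{\theta\cdot X})$. By continuity, $\sum_{i\in S}H_i(\theta)\ge\sum_{i\notin S}H_i(\theta)$ for every $S\supseteq S_\theta$. Hence
\begin{equation}\label{eq:cone}
\sum_{i\in S_\theta}H_i(\theta)\ge\sum_{i\notin S_\theta}|H_i(\theta)|.
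\end{equation}
In particular $H_i(0)=0$, as in \citet[Theorem~A.1]{CS2005a}. We show that $d=0$ almost everywhere in each of the two stated cases.

Suppose that $c_2=\cdots=c_n$. Fix $k$ and $\theta_k=t\ne0$. Integrate the inequality $\sum_i\sigma_iH_i\ge0$ over each of the other coordinates against the measure with mass $1$ at $0$ and mass $1/(2\cosh c_n)$ at each of $\pm1$. With $y_i=\cosh X_i/\cosh c_n$, this gives
\[
\E_0\Bigl[e^{tX_k}\prod_{j\ne k}(1+y_j)\Bigl\{d_k+\sum_{i\ne k}d_i\,\frac{y_i-1}{y_i+1}\Bigr\}\Bigr]\ge0.
\]
On $\{|X_k|>c_1\}$ every term in braces is nonpositive. By Lemma~\ref{lem:tail}(a), $d=0$ there. On the remaining cube $d_i\ge0$, and $H_i(0)=0$ gives $d=0$.

Suppose that $c_1=\cdots=c_{n-1}$. Since $H_k(te_k)\ge0$, Lemma~\ref{lem:tail}(a) gives $d_k=0$ on $\{|X_k|>c_1\}$. By \eqref{eq:cone}, for $i\ne k$,
\[
|H_i(te_k)|\le H_k(te_k)\le e^{c_1|t|}.
\]
Lemma~\ref{lem:tail}(b) and $H_i(0)=0$ now give $\E_0[d_i\one\{|X_k|\le c_1\}]=0$. On this event $\varphi_i=\one\{|X_i|>c_1\}$, so $d_i\ge0$ there, and hence $d_i=0$ there. Thus $d_i$ is supported where all other coordinates exceed $c_1$ in magnitude, and on that set $\varphi_i=\one\{|X_i|>c_n\}$. Finally,
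\[
0\le\tfrac12\{H_i(e_i)+H_i(-e_i)\}=\E_0[d_i(\cosh X_i-\cosh c_n)],
\]
and the integrand is nonpositive. So $d_i=0$.

Conversely, suppose that neither condition holds. If $c_m>c_{m+1}$ for some $2\le m\le n-2$, consider the event that $m-2$ specified coordinates exceed $c_1$ in magnitude and $n-m-2$ others are below $c_n$. By Lemma~\ref{lem:condition}, the remaining four are then tested with critical values $c_{m-1}\ge c_m>c_{m+1}\ge c_{m+2}$. Using the perturbation of Lemma~\ref{lem:four} on this event improves $\varphi$. If there is no such $m$, then $n\ge3$ and $c_1>c_2=\cdots=c_{n-1}>c_n$. This case is covered by Theorem~\ref{thm:dep}(a) below, whose proof does not use the present theorem.
\end{proof}

\subsection{Uniform Domination by a Sharply Minimax Procedure}

Theorem~\ref{thm:class} does not say how much can be gained. We next show that the gain can be of the same order as the risk.

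\begin{assumption}[Separated critical values]\label{ass:gap}
For a constant $K\ge1$, and with $c_{n+1}=0$,
\[
c_1\le K\sqrt{\log n},\qquad c_j-c_{j+1}\ge n^{-K},\qquad j=1,\ldots,n.
\]
\end{assumption}

The function $2\bar\Phi$ is $1$-Lipschitz, so it suffices to check the gaps on the $p$-value scale. The Holm and GBS procedures satisfy the assumption at any levels in $(0,1/2]$ that are bounded below by a power of $1/n$.

\begin{theorem}[Exact domination with an oracle inequality]\label{thm:large}
For every $K$ there are constants $n_K$ and $C_K$ with the following property. If $n\ge n_K$ and the step-down procedure $\varphi$ satisfies Assumption~\ref{ass:gap}, there is a procedure $\psi$ such that, for all $\theta\in\R^n$,
\begin{align}
R_H(\theta,\psi)&\le R_H(\theta,\varphi),\quad\text{with strict inequality if }\theta\ne0,\label{eq:dom}\\
R_H(\theta,\psi)&\le\E_\theta V(\varphi)+\inf_{t\ge0}\Bigl\{\sum_{i\in S_\theta}\Prob_\theta(|X_i|\le t)+8n\bar\Phi(t)\Bigr\}+C_K\log n.\label{eq:oracle}
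\end{align}
\end{theorem}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:large}}]
Let $\ell=K'\log n$, with $K'\ge2$ as in Lemma~\ref{lem:switch}. For $m\in[n]$, define $t_m$ by $2n\bar\Phi(t_m)=m$. Let $D_m$ be the set of hypotheses that have $|X_i|>t_m$ and are accepted by $\varphi$. Let $\hat m$ be the smallest maximizer of $|D_m|-4m-2\ell$. Define $\chi$ by adding $D_{\hat m}$ to the rejections of $\varphi$ if the maximum is positive, and let $\chi=\varphi$ otherwise.

The number $V_m$ of true nulls with $|X_i|>t_m$ is binomial with mean at most $m$. By Chernoff's inequality,
\begin{equation}\label{eq:bad}
\Prob_\theta(V_m\ge2m+\ell\text{ for some }m)\le\sum_{m=1}^n e^{(e-1)m-2m-\ell}\le\delta_n:=ne^{-\ell}.
\end{equation}
Outside this event, adding $D_m$ changes the loss by at most $4m+2\ell-|D_m|$. So the loss of $\chi$ is at most that of $\varphi$ minus $\max_m(|D_m|-4m-2\ell)_+$. Also $T(\varphi)-|D_m|\le\#\{i\in S_\theta:|X_i|\le t_m\}$. Therefore, for every $m$,
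\[
R_H(\theta,\chi)\le\E_\theta V(\varphi)+\sum_{i\in S_\theta}\Prob_\theta(|X_i|\le t_m)+4m+2\ell+1.
\]
Lemma~\ref{lem:switch} provides a procedure $\psi$ that satisfies \eqref{eq:dom} and $|\psi_i-\chi_i|\le4/n$. Its risk exceeds that of $\chi$ by at most $4$. Taking $m=\lceil2n\bar\Phi(t)\rceil$ proves \eqref{eq:oracle}.
\end{proof}

\begin{corollary}[Sharp minimaxity of the dominating procedure]\label{cor:minimax}
Let $\varphi$ be Holm's procedure at a fixed level $\alpha<1/2$, or GBS at levels $\alpha_n\to0$ bounded below by a power of $1/n$. The procedure $\psi$ of Theorem~\ref{thm:large} does not depend on $s_n$ or $a$. Whenever $s_n/\log n\to\infty$ and $n/s_n\to\infty$, it satisfies
\[
\sup_{\theta\in\Theta(a,s_n)}\frac{R_H(\theta,\psi)}{s_n}=\Lambda_n(a)+o(1).
\]
\end{corollary}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:minimax}}]
GBS at level $\alpha$ satisfies $\E_\theta V\le\alpha(|S_\theta|+1)/(1-\alpha)$; see \citet[Lemmas~1 and~2]{Ghosh2026} and \citet{GC2026b}. For Holm's procedure, monotonicity bounds $V$ by the number of rejections of Holm's procedure applied to the true nulls alone. Its critical $p$-values are at most those of GBS at level $\alpha/(1-\alpha)$, so $\E_\theta V\le\alpha/(1-2\alpha)$. In both cases $\E_\theta V(\varphi)=o(s_n)$ uniformly.

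Now take $t=a_n^*$ in \eqref{eq:oracle}. We have $\Prob_\theta(|X_i|\le a_n^*)\le\bar\Phi(|\theta_i|-a_n^*)$ and $n\bar\Phi(a_n^*)=o(s_n)$. This gives the upper bound, and \eqref{eq:benchmark} gives the lower bound.
\end{proof}

Two examples show the size of the gain. Let $s_n=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, and let all signals equal $a_n^*+b$. With probability tending to one, Holm's procedure rejects only above $c_{2s_n}\sim\sqrt{2\log n}$. Its risk is therefore $s_n\{1+o(1)\}$, while its dominator has risk at most $s_n\{\bar\Phi(b)+o(1)\}$. Next let $\theta=(\mu,\ldots,\mu)$ with $\mu>0$ fixed. GBS at level $\alpha_n\to0$ has $c_{\lceil\eps n\rceil}\to\infty$ for each $\eps\in(0,1)$, so its risk is $n\{1-o(1)\}$. By \eqref{eq:oracle}, its dominator has risk at most $9n\bar\Phi(\mu/2)+O(\log n)$.

The corollary also does not need the condition $\log(1/\alpha_n)=o(a_n^*)$ under which \citet{Ghosh2026} proves that GBS itself is sharply minimax. Power lost through an overly strict level can thus be recovered without raising the Hamming risk anywhere. For Bonferroni's procedure this is impossible, by Theorem~\ref{thm:class}.

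\subsection{Arbitrary Covariance and Variable Selection}

The model $X\sim N_n(\theta,\Omega^{-1})$ includes Gaussian linear regression with known variance and $n$ standardized, linearly independent predictors. There $X$ is the least squares estimator, $\Omega$ is the Gram matrix, and MRD is forward selection. Best subset selection and the Lasso select the support of the minimizer over $\vartheta$ of
\[
(X-\vartheta)^\top\Omega(X-\vartheta)+\lambda^2|S_\vartheta|
\qquad\text{and}\qquad
(X-\vartheta)^\top\Omega(X-\vartheta)+2\lambda|\vartheta|_1,
\]
respectively. The first family contains AIC and BIC.

\begin{theorem}[Inadmissibility under dependence]\label{thm:dep}
Let $n\ge3$. The following procedures are dominated in both errors.
\begin{enumerate}[label=\textup{(\alph*)}]
\item MRD with $c_1>c_2>c_3$, for every positive definite $\Sigma$. If $\Sigma=I$, it suffices that $c_1>c_2>c_n$.
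\item Forward selection with any $c_1\ge\cdots\ge c_n>0$, and best subset selection and the Lasso with any $\lambda>0$, provided that $\Omega_{ij}\ne0$ and $\Omega_{ij}\ne\Omega_{il}\Omega_{jl}$ for all distinct $i,j,l$.
\end{enumerate}
\end{theorem}

The condition in (b) excludes a null set of designs. Some condition is needed: for $\Omega=I$, the Lasso and best subset selection are single-step rules, which are admissible.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:dep}}]
We verify conditions (F) and (V) of Lemma~\ref{lem:faces}. Condition (F) asks for three flat pieces in the boundary of test $i$ in the region where $|u_l|$ is large and $z=(u_k-\Omega_{kl}u_l)_{k\ne l}$ is bounded. Fix distinct $i,j,l$.

\emph{Condition \textup{(F)} for MRD.} In (a), take $\beta\in(c_2,c_1)$. In the region considered, $l$ is rejected first. Put $\xi_k=Z_{k\mid\{l\}}=z_k/(1-\Omega_{kl}^2)^{1/2}$, so that $|z_k|\le|\xi_k|$. Let $\rho_k$ be the correlation of $\xi_k$ and $\xi_j$. Near the points where the other $\xi_k$ vanish, the hyperplanes $\xi_i=\pm c_2$ are faces.

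For a third face, choose $y$ with $c_2<|y|<\beta$ and $\rho_iy\le0$, and consider the point
\[
\xi_j=y,\qquad \xi_i=\rho_iy+c_3(1-\rho_i^2)^{1/2},\qquad \xi_k=\rho_ky\quad(k\ne i,j,l).
\]
Here $|\xi_j|$ is strictly the largest, so $j$ is rejected second. The next residual is $c_3$ for $i$ and zero for all other indices. Hence $\xi_i-\rho_i\xi_j=c_3(1-\rho_i^2)^{1/2}$ is a face. If $c_3<c_2$, the $z_i$-axis meets the three faces at distinct points of $(-\beta,\beta)^{n-1}$. If $\Sigma=I$, one may instead use the face $z_i=c_n$, with all other $z_k$ equal to $y$.

\emph{Condition \textup{(V)} for MRD.} Take $\beta<b_1<b_2<c_1$. We specify each $v_i$ by point masses lying in the interior of the acceptance or rejection region. We then symmetrize under $u\mapsto-u$ and convolve with the uniform law on a small centered cube. The convolution multiplies the transform by a factor of at least one.

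Suppose that $\Omega\ne I$. Choose a point $P$ whose coordinates without neighbors equal $b_1$. Choose its other coordinates generically, and scale them up until all their residuals $Z_{k\mid A}$ exceed $c_1$ in magnitude. Near $P$ every hypothesis is rejected, and near $b_2e_i$ none is. Let $v_i$ have mass $+1$ at $b_2e_i$ and $-1$ at $P$. Before convolution, its transform at $te_k$ is $1-\cosh(P_kt)$ for $k\ne i$, and $\cosh(b_2t)-\cosh(P_it)$ for $k=i$. Since $|P_k|>\beta$ for all $k$, and $P_k=b_1<b_2$ when $k$ has no neighbor, (V) holds.

Suppose that $\Omega=I$. Fix $b_3>c_1$ and two indices $j,j'\ne i$. Put mass $+1$ at each of the points $b_2e_i$ and $b_3(e_j+e_{j'})$, where $i$ is accepted. Put mass $-1$ at each of the two points having coordinate $j$, respectively $j'$, equal to $b_3$ and all others equal to $b_1$. There $i$ is rejected. The transform at $te_k$ is $1-\cosh(b_1t)$ or twice this for $k\ne i$. It is $1+\cosh(b_2t)-2\cosh(b_1t)$ for $k=i$. Again (V) holds, and (a) follows.

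\emph{Part \textup{(b)}.} Every index has at least two neighbors, so (V) holds with $v=0$ for any $\beta$. It therefore suffices to find three distinct faces that are not parallel to the $z_i$-axis. Indeed, a generic line in that direction meets them at distinct points, and $\beta$ may be taken large. For forward selection the faces above are distinct, because $\rho_i\ne0$.

For best subset selection, models omitting $l$ are not optimal when $|u_l|$ is large, and the criterion of every other model depends only on $z$. At $X=ye_l+te_i$ with $Z_{i\mid\{l\}}=\pm\lambda$, the optimal models are exactly $\{l\}$ and $\{l,i\}$. At $X=ye_l+y'e_j+te_i$, with $y'$ large and fixed and $Z_{i\mid\{l,j\}}=\lambda$, they are exactly $\{l,j\}$ and $\{l,j,i\}$. These three equations define the required faces.

For the Lasso, take $A=\{l\}$ or $A=\{l,j\}$, with signs $s_l=\operatorname{sgn}u_l$ and $s_j=1$. Put
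\[
\vartheta_A=\Omega_{AA}^{-1}(u_A-\lambda s_A),\qquad r_k=u_k-\Omega_{kA}\vartheta_A\quad(k\notin A).
\]
For $A=\{l\}$, $r_k-z_k$ is constant. For $A=\{l,j\}$, both $\vartheta_j$ and $r_k-z_k$ are nonconstant affine functions of $z_j$. Choose $z$ so that $r_k=0$ for $k\notin A\cup\{i\}$, and so that $\vartheta_j>0$ if $j\in A$. Nearby, for large $|u_l|$, $\vartheta_A$ solves the Lasso problem constrained by $\vartheta_i=0$. So $i$ is selected exactly when $|r_i|>\lambda$. The equations $r_i=\pm\lambda$ for the two sets $A$ give the required faces.
\end{proof}

\subsection{Admissibility under $\FDP+\FNP$ Loss}

The dominators obtained so far need not control the FDR. The next theorem shows that, from four hypotheses onward, the FDR guarantee can be retained.

\begin{theorem}[Critical dimensions for false discovery criteria]\label{thm:fdr}
Let $\varphi$ be a step-down procedure with $c_1>\cdots>c_n$.
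\begin{enumerate}[label=\textup{(\alph*)}]
\item $\varphi$ is admissible under $\FDP+\FNP$ loss if and only if $n\le2$.
\item If $n\ge4$, some procedure $\psi$ dominates $\varphi$ in both errors and satisfies $\FDR(\theta,\psi)\le\FDR(\theta,\varphi)$ for all $\theta$. The inequality is strict when $0<|S_\theta|<n$.
\item If $n\le3$, any procedure whose $\FDR$ and $\FNR$ are both everywhere at most those of $\varphi$ equals $\varphi$ almost everywhere.
\end{enumerate}
\end{theorem}

When $\varphi$ is GBS, the procedure in (b) controls the FDR at the nominal level. It inherits every risk upper bound in \citet{Ghosh2026}, and it is strictly better than GBS under both losses of that paper at every $\theta\ne0$.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:fdr}}]
Lemma~\ref{lem:fdr} gives inadmissibility for $n=3$, and part (b) for $n=4$. For $n>4$, apply the four-dimensional improvement to a set of four coordinates, on the event that all others are below $c_n$ in magnitude. The other hypotheses are then accepted, so the changes in $\E_\theta\varphi_i$, $\E_\theta T$ and $\FDR$ are those of the four-dimensional problem times a positive probability. Averaging over all sets of four coordinates proves (b), and hence inadmissibility for $n\ge4$.

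For $n=1$ the loss is the Hamming loss. Let $n=2$, and suppose that $\psi$ is at least as good as $\varphi$. Fix $\theta_1=t\ne0$ and integrate over $\theta_2$ as in the proof of Theorem~\ref{thm:class}. With $y=\cosh X_2/\cosh c_2$, the integrated losses of the actions $\emptyset,\{1\},\{2\},\{1,2\}$ are
\[
1+y,\qquad y/2,\qquad 2+y/2,\qquad 1/2.
\]
On $\{|X_1|>c_1\}$, $\varphi$ is almost surely the unique minimizer. Lemma~\ref{lem:tail}(a) gives $\psi=\varphi$ there, and likewise on $\{|X_2|>c_1\}$. The risk at $\theta=0$ is the probability of any rejection, so $\psi=\varphi$ on the remaining square as well. This proves (a), and (c) for $n\le2$.

Now let $n=3$ and let $\psi$ be as in (c). We repeatedly use the following fact, which comes from the FNR at $te_k$ and Lemma~\ref{lem:tail}(a): if $\psi_k\le\varphi_k$ on $\{|X_k|>c\}$, then equality holds there. Taking $c=c_1$ and using the FDR at $0$ shows that $\psi=\varphi$ on $\{R=0\}$. The fact then applies with $c=c_2$.

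Put $g(A)=6|A\setminus\{1\}|/(1\vee|A|)-|A|$. At $\theta=te_1$, the expectation of $g$ is no larger under $\psi$ than under $\varphi$. This follows from the FDR at that point and, by continuity, from the FNR at vectors of full support. For sets containing $1$, the values of $g$ at sizes $1,2,3$ are $-1,1,1$. On $\{|X_1|>c_2\}$, the change in $g$ is thus nonnegative when $R=1$. It is zero when $R\ge2$, since $\psi$ keeps all rejections above $c_2$. Lemma~\ref{lem:tail}(a) and symmetry give $\psi=\varphi$ on $\{R=1\}$.

The fact now applies with $c=c_3$, so $\psi$ keeps every rejection of $\varphi$. On $\{|X_1|>c_3,\ R\ge2\}$, any further rejection strictly increases $|A\setminus\{1\}|/|A|$. The FDR at $te_1$ and Lemma~\ref{lem:tail}(a) exclude such rejections. By symmetry, $\psi=\varphi$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Under Hamming loss and independence, the three classical testing architectures have different finite-sample status. Single-step procedures are admissible in every dimension. Step-up procedures are inadmissible from dimension two, a result that \citet{CS2005b} proved in the one-sided problem and already compared with Stein's. Step-down procedures with distinct critical values follow Stein's pattern closely. They are componentwise admissible and are limits of Bayes rules; they are admissible in dimensions one and two only; and in high dimension they can be improved substantially.

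There is no conflict with the sharp minimaxity of GBS, which concerns the leading term of its worst-case risk over sparse classes. The results do show that GBS cannot be called both admissible and sharply minimax under either one of the two losses.

The constructions have limitations. Apart from Theorem~\ref{thm:large}, we claim no appreciable gain, and the constants in that theorem have not been optimized. Its dominator is not claimed to keep the error-rate guarantee of the original procedure. Nor are the dominators claimed to be admissible themselves. A simple rule with a useful gain at moderate $n$, playing the role of the James--Stein estimator, remains to be found. Unknown variances, and MRD with two correlated hypotheses, are also not covered.

\appendix
\section*{Appendix: Technical Lemmas and Proofs}

Lemma~\ref{lem:tail} is the tool for the admissibility statements. Lemmas~\ref{lem:condition}--\ref{lem:switch} give an explicit improvement in dimension four and use it to obtain the first-order gain. Lemmas~\ref{lem:realize}--\ref{lem:fdr} develop the approximation argument needed for dimension three, for dependence and for the FDR.

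\begin{lemma}[Vanishing tails]\label{lem:tail}
Let $c>0$ and let $|f|\le C\phi$ on $\R$. Then $f=0$ almost everywhere on $\{|x|>c\}$ under either of the following conditions:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $f\ge0$ on $\{|x|>c\}$, and $\hat f(t)\le0$ for all $t\ne0$;
\item $|\hat f(t)|\le Ce^{c|t|}$ for all real $t$.
\end{enumerate}
\end{lemma}

Part (a) is the classical argument of \citet{Stein1956b}. The proof of (b) uses a device familiar from the theorem of \citet{Hardy1933}.

\begin{proof}[{\bf Proof of Lemma~\ref{lem:tail}}]
By symmetry, consider only $x>c$. Put $g(\zeta)=\int_c^\infty f(x)e^{\zeta(x-c)}dx$. In case (a), $g$ is bounded above on $(0,\infty)$, and monotone convergence gives the claim.

In case (b), $g$ is entire and $|g(\zeta)|\le Ce^{(\Re\zeta)^2/2}$. It is bounded on $\{\Re\zeta\le0\}$ and on $(0,\infty)$. For $\eta>0$, the function $g(\zeta)e^{\mathrm i\eta\zeta^2}$ is bounded, uniformly in $\eta$, on the part of the first quadrant where $\Im\zeta\ge\Re\zeta/(4\eta)$. The remaining sector has angle less than $\pi/2$, so the Phragm\'en--Lindel\"of theorem gives a uniform bound there too. Let $\eta\downarrow0$ and use conjugation for the fourth quadrant. Then $g$ is bounded, hence constant, and $g(-\infty)=0$.
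\end{proof}

\begin{lemma}[Conditioning a step-down procedure]\label{lem:condition}
Let $Q\subseteq[n]$ have $q$ elements, and fix the coordinates outside $Q$. Put
\[
M(c)=\#\{j\notin Q:|x_j|>c\},\qquad r_m=\min\{r\ge1:r-M(c_r)\ge m\}.
\]
Then $r_1<\cdots<r_q\le n$, and the decisions on $Q$ are those of the step-down procedure with critical values $c_{r_1},\ldots,c_{r_q}$.
\end{lemma}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:condition}}]
The sequence $r-M(c_r)$ starts at a value at most $1$, increases by at most $1$ per step, and ends at a value at least $q$. So the $r_m$ are distinct and $r_m-M(c_{r_m})=m$.

Step $r$ fails when $\#\{i\in Q:|x_i|>c_r\}<r-M(c_r)$. If $r$ is the first failure, the rejection set is $\{i:|x_i|>c_r\}$. If moreover $m=r-M(c_r)\le q$, then step $r_m\le r$ also fails, so $r=r_m$. In that case the procedure on $Q$ first fails at its step $m$, and the decisions agree. In all other cases steps $r_1,\ldots,r_q$ are passed, and both procedures reject all of $Q$.
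\end{proof}

\begin{lemma}[Explicit improvement in dimension four]\label{lem:four}
Let $n=4$, $L\ge c_1+1$ and $0<\Delta\le\min(c_2-c_3,c_4,1)$. Put $a=c_4+\Delta/2$. There is a feasible $w$ with $|w_i|\le1$, which vanishes when two or more coordinates lie outside $[-L,L]$, such that for an absolute constant $C_0$ and all $\theta$,
\[
G(w,\theta)\ge(\Delta e^{-L^2})^{C_0}\,e^{-|\theta|^2/2}\bigl\{\mu_2^2e^{\mu_1^2/16}+\cosh(a\mu_1)-1\bigr\}.
\]
\end{lemma}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:four}}]
Fix an ordered pair $(l,i)$, and let $j,k$ be the other indices. For $0<\delta\le\Delta^3/(2048L^2)$, place the following masses in the space of $(x_i,x_j,x_k)$:
\[
\begin{array}{ll}
+1\text{ at }(a,\ c_2-\delta,\ c_2-\delta),&\quad +1\text{ at }(c_4-\delta,\ c_2+\delta,\ c_2+\delta),\\[2pt]
-1\text{ at }(c_4+\delta,\ c_2+\delta,\ c_2-\delta),&\quad -1\text{ at }(c_4+\delta,\ c_2-\delta,\ c_2+\delta).
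\end{array}
\]
Average over sign changes and convolve with the uniform law on $(-\delta,\delta)^3$. Call the resulting function $h_\delta$. When $|x_l|>c_1$, hypothesis $i$ is accepted where $h_\delta>0$ and rejected where $h_\delta<0$.

By symmetry assume that $\theta\ge0$. Write $B_j^\pm=\cosh((c_2\pm\delta)\theta_j)$ and $D^\pm=\cosh((c_4\pm\delta)\theta_i)$. Let $s$ be the transform of the uniform law, so that $1\le s\le\prod_{m\ne l}\cosh(\delta\theta_m)$. Then
\begin{align*}
\hat h_\delta={}&s\,\{\cosh(a\theta_i)-D^+\}B_j^-B_k^-
+s\,D^+(B_j^+-B_j^-)(B_k^+-B_k^-)\\
&-s\,(D^+-D^-)B_j^+B_k^+ .
\end{align*}
The first and third terms vanish at $\theta_i=0$. By convexity, the first is at least $\frac{\Delta}{4L}\{\cosh(a\theta_i)-1\}$. For $c\in\{c_2,c_4\}$ and $t\ge0$,
\[
\cosh((c+\delta)t)-\cosh((c-\delta)t)\le2\delta Lt^2e^{(c+\delta)t}.
\]
Since $\theta_j\wedge\theta_k\le\mu_2$, the second term lies in $[0,2\delta L\mu_2^2e^{4L\mu_1}]$. Put $y=\theta_j\vee\theta_k$, so that $\theta_iy\le\mu_1\mu_2$. Using $\cosh(2Ly)\le1+2L^2y^2e^{2Ly}$, the third term has magnitude at most
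\[
2\delta L\theta_i^2e^{(a-\Delta/4)\theta_i}\cosh(2Ly)
\le2\delta L\theta_i^2e^{(a-\Delta/4)\theta_i}+8\delta L\mu_2^2e^{4L\mu_1}.
\]
Moreover, $\cosh(at)-1=\frac12e^{at}(1-e^{-at})^2\ge\Delta^2t^2e^{(a-\Delta/4)t}/128$. By the restriction on $\delta$, whether or not $\theta_i=0$,
\begin{equation}\label{eq:hdelta}
\sigma_i(\theta)\hat h_\delta\ge\frac{\Delta}{8L}\{\cosh(a\theta_i)-1\}-8\delta L\mu_2^2e^{4L\mu_1}.
\end{equation}

Now let $\delta$ shrink as $|x_l|$ grows. Put
\[
v_i(x)=\sum_{l\ne i}\one\{|x_l|>c_1\}\,e^{-4x_l^2}\,h_{\delta(x_l)}(x_{-l}),\qquad \delta(t)=\eps e^{-t^2}.
\]
This vector is feasible, and $|v_i|\le C\eps^{-3}e^{3L^2/2}p_0$ because $|h_\delta|\le\delta^{-3}$. Completing the square gives
\[
\int_{|t|>c_1}e^{\theta_lt-4t^2}dt\ge e^{\theta_l^2/16-4L^2},\qquad \int e^{\theta_lt-5t^2}dt\le e^{\theta_l^2/20}.
\]
Integrate \eqref{eq:hdelta} and sum over the twelve pairs $(l,i)$. Of the positive terms, keep the two in which $\{l,i\}$ indexes the two largest means. This yields
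\[
\sum_i\sigma_i\hat v_i\ge\frac{\Delta e^{-4L^2}}{8L}\Bigl\{\frac{\Delta^2}{8}\mu_2^2e^{\mu_1^2/16}+\cosh(a\mu_1)-1\Bigr\}-96\eps L\mu_2^2e^{4L\mu_1+\mu_1^2/20}.
\]
We have $4L\mu_1+\mu_1^2/20\le320L^2+\mu_1^2/16$. So the negative term is at most half of the positive one when $\eps$ is a sufficiently large absolute power of $\Delta e^{-L^2}$. Take $w=\eps^3e^{-3L^2/2}v/(Cp_0)$ and apply \eqref{eq:transform}.
\end{proof}

Under Assumption~\ref{ass:gap}, the factor in Lemma~\ref{lem:four} is only polynomially small in $n$. The next lemma uses this gain to pay for the rare mistakes of the rule $\chi$. On the coordinate axes, \eqref{eq:cone} leaves almost no room, so those mistakes must be cancelled exactly.

\begin{lemma}[From approximate to exact domination]\label{lem:switch}
Under Assumption~\ref{ass:gap}, let $\chi$ be the rule in the proof of Theorem~\ref{thm:large}. If $K'$ and $n$ are large enough in terms of $K$, there is a procedure $\psi$ satisfying \eqref{eq:dom} and $|\psi_i-\chi_i|\le4/n$.
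\end{lemma}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:switch}}]
Put $L=(K+2)\sqrt{\log n}$ and $\Delta=n^{-K}$. Call a coordinate \emph{inside} if it lies in $[-L,L]$. Constants $C$ depend on $K$ but not on $K'$. Thus $\delta_n=n^{1-K'}$ can be made smaller than any factor $n^{-C}$ below.

\emph{Step 1: reduction.} Let $J\subset[n]$ with $N=n-|J|\ge7$, and let $\mathcal E_J$ be the event that no coordinate in $J$ is inside. On $\mathcal E_J$, both $\varphi$ and $\chi$ reject $J$, and their other decisions depend only on the remaining $N$ coordinates. As a function on $\R^N$, let $d$ equal $\chi-\varphi$ when all $N$ coordinates are inside, and $0$ otherwise. We shall construct feasible $r$ and $w$ on $\R^N$ with three properties:
\begin{enumerate}[label=(\roman*)]
\item $|r_i|\le n^C\delta_n$, and $r=0$ unless all coordinates are inside;
\item $|w_i|\le1$, and $w=0$ unless at least $N-1$ coordinates are inside;
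\item $G(d+r,\theta)+G(w,\theta)/\{n(n+1)\}\ge0$ on $\R^N$, strictly if $\theta\ne0$.
\end{enumerate}
Then put
\[
\psi=\varphi+\Bigl(1-\frac2n\Bigr)\sum_J\one_{\mathcal E_J}\Bigl\{d^J+r^J+\frac{w^J}{n(n+1)}\Bigr\}.
\]
At any point, $d^J+r^J$ is nonzero for at most one $J$, and $w^J$ for at most $n+1$. Also $\sum_J\one_{\mathcal E_J}d^J=\chi-\varphi$, since $\chi=\varphi$ when fewer than seven coordinates are inside. Hence $0\le\psi_i\le1$ and $|\psi_i-\chi_i|\le4/n$. By independence, (iii) gives \eqref{eq:dom}. From now on $J$ is fixed and $\theta\in\R^N$.

\emph{Step 2: construction of $w$.} For each set $Q$ of four coordinates, on the event that the other $N-4$ are inside, use the perturbation of Lemma~\ref{lem:four} with the critical values $c_{r_1},\ldots,c_{r_4}$ of Lemma~\ref{lem:condition}. Let $w$ be the average over $Q$. Then (ii) holds, and each $Q$ contributes a nonnegative gain.

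Take $N-6$ independent standard normal coordinates conditioned to be inside. Compute $r_4$ with $M(c)$ counting these coordinates and those in $J$. Let $\rho$ be a most probable value of $r_4$, and let $\pi$ be the density of the $N-6$ coordinates given $r_4=\rho$. Then $\pi$ is exchangeable, even in each coordinate, and at most $2n$ times the standard normal density. Let $\nu$ be its one-dimensional marginal, and put $a=c_\rho+\Delta/2$.

Let $Q$ now index four largest values of $|\theta_i|$, and let $P_Q$ be the probability that all other coordinates are inside. Lemma~\ref{lem:four} gives
\begin{equation}\label{eq:slack1}
G(w,\theta)\ge n^{-C}P_Q\,e^{-|\theta_Q|^2/2}\mu_2^2e^{\mu_1^2/16}.
\end{equation}
Consider the event that the coordinates outside $Q$ are inside and give $r_4=\rho$. Its null probability is at least $n^{-C}$, as one sees by requiring two of them to be below $c_n$ in magnitude. The event is symmetric, so its probability under $\theta$ is at least $n^{-C}e^{-(|\theta|^2-|\theta_Q|^2)/2}$. Therefore also
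\begin{equation}\label{eq:slack2}
G(w,\theta)\ge n^{-C}e^{-|\theta|^2/2}\bigl\{\mu_2^2e^{\mu_1^2/16}+\cosh(a\mu_1)-1\bigr\}.
\end{equation}

\emph{Step 3: construction of $r$.} Fix $i$, and note that $d_i\ge0$. Let $\lambda=\E_0d_i$, and let $f_k$ be the $x_k$-marginal of $d_ip_0$. If $d_i\ne0$, then for some $m$ at least $2m+\ell$ coordinates other than $k$ exceed $t_m$ in magnitude. By \eqref{eq:bad}, $f_k\le\delta_n\phi$ and $\lambda\le\delta_n$.

Let $g_0,g_1,g_2$ be the uniform densities on
\[
\{|x|<\Delta\},\qquad\{c_\rho<|x|<a\},\qquad\{c_1<|x|<c_1+1\},
\]
respectively. Each is at most $n^C\phi$. For every $k\ne i$, split the other $N-2$ indices into a set $F$ of size four and a set $B$ of size $N-6$, and put
\[
h_k=f_k(x_k)\,\pi(x_B)\Bigl\{3g_0(x_i)\prod_{j\in F}g_2(x_j)-g_1(x_i)\sum_{j'\in F}\nu(x_{j'})\prod_{j\in F\setminus\{j'\}}g_2(x_j)\Bigr\}.
\]
On the support of the positive term $|x_i|<c_n$, so $i$ is accepted. On the support of a negative term, three coordinates of $F$ exceed $c_1$ in magnitude and $|x_i|>c_\rho$. There $i$ is rejected: this follows from Lemma~\ref{lem:condition} when $x_k=x_{j'}=0$, and from monotonicity in general. Let $\pi'$ be a density for $x_{-i}$ that is the product of $\pi$ and five copies of $\nu$. Define $r_i$ by
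\[
r_ip_0=\sum_{k\ne i}h_k+(N-2)\lambda\,g_0(x_i)\,\pi'(x_{-i}).
\]
Then $r$ is feasible and (i) holds.

The $x_k$-marginal of $h_k$ is $-f_k$, and its $x_j$-marginal is $-\lambda\nu$ for every $j\ne i,k$. Hence the $x_k$-marginal of $(d_i+r_i)p_0$ vanishes for every $k\ne i$. Its $x_i$-marginal is even, has integral zero, and has negative part at most $4n\lambda g_1$. So its transform $H_i$ satisfies
\begin{equation}\label{eq:axes}
H_i(te_k)=0\quad(k\ne i),\qquad H_i(te_i)\ge-4n\delta_n\{\cosh(at)-1\}.
\end{equation}

\emph{Step 4: proof of \textup{(iii)}.} We use the bound $e^{4L\mu_1}\le n^Ce^{\mu_1^2/16}$.

Suppose that $\mu_2\ge1/n$. Conditioning all coordinates to be inside keeps them independent and makes each $|X_i|$ stochastically smaller. So \eqref{eq:bad} holds conditionally for these coordinates, and outside that event $d$ does not increase the loss. Together with (i), this gives
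\[
-G(d+r,\theta)\le n^C\delta_n\Prob_\theta(\text{all inside})\le n^C\delta_nP_Q\,e^{-|\theta_Q|^2/2+4L\mu_1}.
\]
Now (iii) follows from \eqref{eq:slack1} when $K'$ is large.

Suppose that $\mu_2<1/n$, and let $|\theta_k|=\mu_1$. The function $d_i+r_i$ is even in each coordinate, is supported in $[-L,L]^N$, and has $\E_0|d_i+r_i|\le n^C\delta_n$. Hence
\[
|H_i(\theta)-H_i(\theta_ke_k)|\le n^C\delta_ne^{L\mu_1}\{\cosh^n(L\mu_2)-1\}\le n^C\delta_n\mu_2^2e^{L\mu_1}.
\]
By \eqref{eq:axes},
\[
-G(d+r,\theta)\le n^C\delta_ne^{-|\theta|^2/2}\{\mu_2^2e^{L\mu_1}+\cosh(a\mu_1)-1\},
\]
and (iii) follows from \eqref{eq:slack2}.
\end{proof}

We turn to the approximation argument. The next lemma shows that a small flat piece of a decision boundary can imitate a change of either sign elsewhere on the same hyperplane, at polynomial cost. Put $q(y)=|y|^2\wedge1$.

\begin{lemma}[Extrapolation along a hyperplane]\label{lem:realize}
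Let $\Pi\subset\R^m$ be a hyperplane with a designated positive side. Let $B\subset(-\beta,\beta)^m$ be an open ball centered at $p\in\Pi$. Let $p'\in\Pi\cap(-\beta,\beta)^m$ and $s\in\{-1,1\}$. There is a constant $C$ such that, for every $\eps\in(0,1/2]$, some function $h$ supported in $B$ has the following properties. It is nonnegative on the positive side and nonpositive on the other, $|h|\le\eps^{-C}$, and the error $\mathcal R(\theta)=\hat h(\theta)-se^{\theta\cdot p'}$ satisfies
\[
\mathcal R(0)=0,\qquad|\mathcal R(\theta)|\le\eps e^{\beta|\theta|_1}\ \ (\theta\in\R^m),\qquad|\mathcal R(\theta)|\le\eps\ \ (\theta\in\mathbb C^m,\ |\theta|\le2).
\]
\end{lemma}

If an error satisfies these bounds up to a constant factor and also has zero gradient at $0$, then Cauchy's estimates give
\begin{equation}\label{eq:second}
|\mathcal R(\theta)|\le C\eps\,q(\theta)e^{\beta|\theta|_1},\qquad\theta\in\R^m.
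\end{equation}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:realize}}]
Put $p(\zeta)=p+\zeta(p'-p)$. Choose $\eta>0$ such that $p([-\eta,1+\eta])\subset(-\beta,\beta)^m$, and let $\mathcal D$ be the complex disc with diameter $[-\eta,1+\eta]$. Let $w\mapsto\zeta(w)$ be a real M\"obius map of the unit disc onto $\mathcal D$ with $\zeta(0)=0$ and $\zeta(r)=1$ for some $r\in(0,1)$. On the closed unit disc, $f(w)=e^{\theta\cdot p(\zeta(w))}$ is bounded by $e^{\beta|\theta|_1}$ for real $\theta$. It is bounded by a constant for complex $|\theta|\le2$.

Choose $0<\rho<\min(r,1-r)$ such that $p(\zeta([0,\rho]))\subset B$. Interpolate $f$ at the nodes $w_k=\rho k/N$, $0\le k\le N$. Let $\lambda_k$ be the Lagrange coefficients for evaluation at $r$. They satisfy
\[
\sum_k\lambda_k=1,\qquad\sum_k|\lambda_k|\le\sum_k\frac{(N/\rho)^N}{k!\,(N-k)!}\le(2e/\rho)^N.
\]
Hermite's remainder formula on the unit circle gives
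\[
\Bigl|f(r)-\sum_k\lambda_kf(w_k)\Bigr|\le\frac{\sup|f|}{1-r}\Bigl(\frac r{1-\rho}\Bigr)^{N+1}.
\]
So with $N=O(\log(1/\eps))$, the masses $s\lambda_k$ at the points $p(\zeta(w_k))\in\Pi\cap B$ achieve half the allowed error.

Spread each mass uniformly over a half-ball of radius $\delta$, on the side prescribed by its sign. For small $\delta$ the half-balls lie in a fixed compact subset of $B$. The additional error is then at most $C\delta(2e/\rho)^Ne^{\beta|\theta|_1}$ in both ranges of $\theta$. A suitable power $\delta$ of $\eps$ completes the proof.
\end{proof}

Given constants $D,T_0>0$, define, for $M\ge1$ and $k\ge0$,
\[
I_M=[T_0+\sqrt M,\ T_0+\sqrt M+1],\qquad w_M=(e^D-1)e^{-DM},
\]
\[
F_k(\tau)=\sum_{M\ge1}w_Me^{-kM}\int_{I_M}\cosh(\tau t)\,dt.
\]
These functions are positive, even and increasing in $|\tau|$. Also $F_0(0)=1$ and $F_0(\tau)\ge\cosh(T_0\tau)$.

Now allow general $\Omega$. Call distinct $j$ and $l$ \emph{neighbors} if $\Omega_{jl}\ne0$. Put $\tau=\Omega\theta$, $q_l=q(\theta_{-l})$ and $q_*=\min_lq_l$. For $S\subseteq[n]$ and constants $\beta,\Gamma>0$, let
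\[
W_k^S=e^{-\beta|\theta|_1}\sum_{l\in S}F_k(\tau_l)q_l,
\qquad
E_k^S=\sum_{l\in S}F_{k+1}(\tau_l)\bigl\{q_le^{\beta|\theta|_1}+q_*e^{\Gamma|\theta|_1}\bigr\}.
\]
The first function will bound our gains from below, and the second our errors from above.

\begin{lemma}[Comparison of gains and errors]\label{lem:compare}
For every $\Gamma'>0$ there is a constant $C$ such that
\begin{equation}\label{eq:weights}
e^{\Gamma'|t|}F_{k+1}(t)\le CF_k(t),\qquad t\in\R.
\end{equation}
Let $|S|\ge2$, and let $f$ be the transform of a bounded, even, compactly supported function with integral zero. Suppose that $e^{-\beta|t|}f(te_j)\to\infty$ as $|t|\to\infty$ for each $j\in S$ that has no neighbor in $S$. Then for every $A>0$ there is $A'$ such that
\[
AE_k^S-f\le A'W_k^S\qquad\text{on }\R^S.
\]
\end{lemma}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:compare}}]
The term $M=\lceil t^2/\{4(D+k)^2\}\rceil$ shows that $F_k(t)\ge\kappa e^{\kappa t^2}$. In $F_{k+1}(t)$, the terms with $M>\Gamma'|t|$ contribute at most $e^{-\Gamma'|t|}F_k(t)$, and the others at most $Ce^{C|t|^{3/2}}$. This proves \eqref{eq:weights}.

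On bounded sets, $E_k^S+|f|\le C|\theta|^2$ and $W_k^S\ge\kappa|\theta|^2$. So let $|\theta|$ be large. By \eqref{eq:weights}, any $j\in S$ with $|\theta|\le C(1+|\tau_j|)$ satisfies, for each fixed $\Gamma'$,
\begin{equation}\label{eq:absorb}
q_j\,e^{\Gamma'|\theta|}\{1+F_{k+1}(\tau_j)\}=O(W_k^S).
\end{equation}
Let $j$ maximize $|\tau_j|$ over $S$. Since $\Omega_{SS}$ is invertible, \eqref{eq:absorb} applies. It bounds all terms of $E_k^S$ containing $q_*$, and the term $l=j$. If $q_j=1$, it also bounds the remaining terms and $|f|$.

Otherwise $|\theta_{-j}|<1$. If $j$ has a neighbor in $S$, let $j'$ maximize $|\tau_l|$ over $l\in S\setminus\{j\}$. Then $q_{j'}=1$ and \eqref{eq:absorb} applies to $j'$, which bounds the remaining terms and $|f|$.

If $j$ has no neighbor in $S$, then $\tau_l$ is bounded for $l\in S\setminus\{j\}$. The remaining terms of $AE_k^S$ are then at most $Ce^{\beta|\theta_j|}\le f(\theta_je_j)-1$. Finally, by the mean value theorem and \eqref{eq:absorb},
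\[
|f(\theta)-f(\theta_je_j)|\le Ce^{C|\theta|}q_j^{1/2}\le1+C^2e^{2C|\theta|}q_j=1+O(W_k^S).\qedhere
\]
\end{proof}

For fixed $l$, use the coordinates $u_l$ and $z=(u_k-\Omega_{kl}u_l)_{k\ne l}$. The change of variables has Jacobian one, and
\[
\theta\cdot u=\tau_lu_l+\theta_{-l}\cdot z.
\]
Moreover, $p_0$ is the product of $\phi(u_l)$ and a Gaussian density in $z$. Fix $\beta>0$, $i\ne l$ and a sign $s$. Call a hyperplane $\Pi$ in $z$-space a \emph{face} if there is a ball $B\subset(-\beta,\beta)^{n-1}$, centered on $\Pi$, with the following property: for all sufficiently large $su_l$ and $z\in B$, $\varphi_i=0$ on one fixed side of $\Pi$ and $\varphi_i=1$ on the other.

\begin{lemma}[Three faces imply inadmissibility]\label{lem:faces}
Let $n\ge3$. A nonrandomized procedure $\varphi$ is dominated in both errors if the following conditions hold for some $\beta>0$.
\begin{itemize}
\item[\textup{(F)}] For all $i\ne l$ and both signs $s$, some line parallel to the $z_i$-axis crosses three faces at three distinct points of $(-\beta,\beta)^{n-1}$.
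\item[\textup{(V)}] There is a bounded, even, compactly supported feasible $v$ with $\int v_i=0$ such that, as $|t|\to\infty$,
\[
\begin{array}{ll}
e^{-\beta|t|}\,\hat v_i(te_k)\to-\infty&\text{if $k\ne i$ has no neighbor in }[n]\setminus\{i\},\\[3pt]
e^{-\beta|t|}\sum_i\hat v_i(te_k)\to+\infty&\text{if $k$ has no neighbor.}
\end{array}
\]
\end{itemize}
\end{lemma}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:faces}}]
Fix $i,l,s$. We define two finitely supported signed measures carried by the faces. Let $\omega^+$ be the second divided difference at the three points in (F). By the mean value theorem for divided differences,
\[
\hat\omega^+\ge\tfrac12\theta_i^2e^{-\beta|\theta|_1},\qquad\hat\omega^+=0\ \text{ if }\theta_i=0.
\]
Let $p$ be the first of the three points. For $j\ne i,l$, choose $f_j\in e_j+\R e_i$ parallel to the first face. For a small fixed $\eta>0$, define $\omega^-$ by
\[
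\hat\omega^-=-e^{\theta_{-l}\cdot p}\sum_{j\ne i,l}\{\cosh(\eta\,\theta_{-l}\cdot f_j)-1\}.
\]
Then $|\hat\omega^-|\le Cq_le^{\beta|\theta|_1}$, and $\hat\omega^-\le-\kappa q_le^{-\beta|\theta|_1}$ if $\theta_i=0$.

Put $\eps_M=\eps e^{-M}$, with $\eps\le1$. Apply Lemma~\ref{lem:realize}, with accuracy $\eps_M^2$, to each atom of $\omega^++\eps_M\omega^-$, taking the acceptance side as positive. The total error vanishes at $0$ and has gradient $O(\eps_M^2)$ there.

To remove this gradient, consider the vectors $(\int h,\int zh)\in\R^n$, where $h$ ranges over bounded functions that are supported in the three balls and have the feasible signs. They form a convex cone whose closure contains $\pm(1,z)$ for every $z$ in a face and its ball. Points of two distinct faces give vectors $(1,z)$ that span $\R^n$. So the cone is dense and, being convex, equals $\R^n$. The gradient is therefore cancelled by a nonnegative combination of $2n$ fixed functions, with coefficients $O(\eps_M^2)$. By \eqref{eq:second}, we obtain functions $h_{ilsM}$ with the feasible signs such that
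\[
|h_{ilsM}|\le\eps_M^{-C_1},\qquad|\hat h_{ilsM}-\hat\omega^+-\eps_M\hat\omega^-|\le C\eps_M^2q_le^{\beta|\theta|_1}.
\]

Take $D=C_1+2$, and take $T_0$ so large that the face property holds whenever $su_l\ge T_0$. For test $i$, use the perturbation
\[
\sum_{l\ne i}\sum_{s=\pm1}\sum_{M\ge1}w_M\one\{su_l\in I_M\}\,h_{ilsM}(z)+\eps\gamma v_i(u).
\]
It is feasible. Its ratio to $p_0$ is bounded, because $\phi\ge\kappa e^{-M}$ on $I_M$. Its transform $H_i$ vanishes at $0$. With $S=[n]\setminus\{i\}$, and with constants independent of $\eps$ and $\gamma$,
\begin{align*}
-H_i&\ge\eps\bigl\{\kappa W_1^S-C\eps E_1^S-\gamma\hat v_i\bigr\}\quad\text{on }\R^S,\\
\sum_iH_i&\ge\kappa W_0^{[n]}-\eps\Bigl\{CE_0^{[n]}-\gamma\sum_i\hat v_i\Bigr\}\quad\text{on }\R^n.
\end{align*}
By (V) and Lemma~\ref{lem:compare}, $E_1^S+\hat v_i\le A'W_1^S$. Fix $\gamma<\kappa/A'$. The first lower bound is then positive for $\theta\ne0$ whenever $C\eps\le\gamma$. For this $\gamma$, Lemma~\ref{lem:compare} bounds the braces in the second line by a multiple of $W_0^{[n]}$. So \eqref{eq:goal} holds for small $\eps$.
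\end{proof}

The FDP is not additive over hypotheses, so the last lemma perturbs the joint distribution of the decisions.

\begin{lemma}[Improvements for false discovery criteria]\label{lem:fdr}
Let $\Sigma=I$ and $c_1>\cdots>c_n$. If $n=3$, the step-down procedure is inadmissible under $\FDP+\FNP$ loss. If $n=4$, the conclusion of Theorem~\ref{thm:fdr}\textup{(b)} holds.
\end{lemma}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:fdr}}]
A perturbation is now a family $(v_A)$, with $v_A/p_0$ bounded, such that $\sum_Av_A=0$ and $v_A\ge0$ wherever $\varphi$ does not choose $A$. For a function $g$ of the rejection set, a small multiple of the perturbation changes $\E_\theta g$ by a positive multiple of $\sum_Ag(A)\hat v_A(\theta)$. Write $H_i$ and $K_i$ for this sum when $g(A)$ is $\one\{i\in A\}$ and $\one\{i\in A\}/(1\vee|A|)$, respectively. The change in FDR corresponds to $\sum_{i\notin S_\theta}K_i$.

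\emph{Step 1: three moves.} Fix $\beta\in(c_{n-1},c_{n-2})$. Suppose that $n-2$ \emph{outer} coordinates exceed $c_1$ in magnitude. The \emph{inner} pair $j,k$ is then tested with critical values $c_{n-1},c_n$. Label the four possible decisions $\emptyset,j,k,jk$. One piece of the line $x_j=c_{n-1}$ separates $\emptyset$ from $j$, and another separates $\emptyset$ from $jk$. A piece of the line $x_k=c_n$ separates $j$ from $jk$. All these pieces meet $(0,\beta)^2$, and the same holds with $j$ and $k$ exchanged.

Write $[A\to A']$ for a unit transfer of probability from $A$ to $A'$. Put $B_j=\cosh(c_{n-1}\theta_j)$ and $D_j=\cosh(c_n\theta_j)$. Define three moves by their transforms:
\begin{align*}
\mathsf m&=B_jB_k\bigl([\emptyset\to jk]-[\emptyset\to j]-[\emptyset\to k]\bigr),\\
\mathsf a&=B_jB_k\,[\emptyset\to jk],\\
\mathsf s&=\bigl\{B_j(B_k-D_k)-\tfrac12(B_j-D_j)D_k\bigr\}[j\to jk]+(\text{the same with }j,k\text{ exchanged}).
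\end{align*}
Each atom lies on a line along which its transfer is available; at $(c_{n-1},c_{n-1})$ use $[j\to jk]=[\emptyset\to jk]-[\emptyset\to j]$. Lemma~\ref{lem:realize} and averaging over sign changes therefore realize each move to any accuracy. The errors are even, so they satisfy \eqref{eq:second}.

Use the move $\mathsf m+\mathsf a/4$ if $n=3$, and $\mathsf m+\eta\mathsf s$ with small $\eta>0$ if $n=4$. Realize it with accuracy $\eps e^{-M}$, and multiply by $\frac12w_M\one\{|x_l|\in I_M\}$ for an outer coordinate $l$. Here $T_0>c_1$, and $D$ is chosen as in Lemma~\ref{lem:faces}. If $n=4$, give the other outer coordinate $h$ the uniform density on $\{c_1<|x_h|<c_1+1\}$, whose transform $O_h$ is at least $B_h$. Sum over $M$ and over all assignments of these roles.

If $n=4$, add $\gamma$ times one more perturbation $v^*$. To form it, give one coordinate the same uniform density. On the other three, use the vector $v$ constructed in the proof of Theorem~\ref{thm:dep} for $\Omega=I$ and critical values $c_2>c_3>c_4$, with $v_i$ changing only decision $i$. Then symmetrize over permutations. The changes that $v^*$ makes in the individual tests satisfy (V).

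An outer hypothesis always remains rejected, so $\sum_iK_i\equiv0$. By symmetry $K_i(0)=0$, both for the exact moves and for $v^*$.

\emph{Step 2: a positivity criterion.} For any $g$, the exact moves contribute $\sum_lF_0(\theta_l)Y_l(\theta)$. The $Y_l$ are transforms of even, compactly supported measures that do not depend on $T_0$. Let $S\ne\emptyset$. Suppose that
\begin{equation}\label{eq:strict}
Y_l\ge\kappa\ \text{ on }\R^S\text{ for each }l\in S,\qquad\sum_lY_l(0)\ge0,
\end{equation}
and that $v^*$ contributes zero at $\theta=0$. We claim that the total is positive on $\R^S\setminus\{0\}$ if $T_0$ is large and then $\eps,\gamma$ are small.

Since $F_0(0)=1$, the contribution of the exact moves on $\R^S$ is at least
\[
\kappa\{F_0(\mu_1)-1\}-C\{\cosh(\Gamma\mu_1)-1\},
\]
where $C$ and $\Gamma$ do not depend on $T_0$. For $T_0\ge\Gamma$ we have $F_0(\mu_1)-1\ge(T_0/\Gamma)^2\{\cosh(\Gamma\mu_1)-1\}$. So for large $T_0$ the contribution is at least $\frac\kappa2\{F_0(\mu_1)-1\}$. The errors and $v^*$ contribute at most $C(\eps+\gamma)F_1(\mu_1)\{\cosh(C\mu_1)-1\}$ in magnitude. By \eqref{eq:weights}, this is $O(\eps+\gamma)\{F_0(\mu_1)-1\}$. The claim follows.

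\emph{Step 3: $n=3$.} Let $S\ne\emptyset$, and let $g$ be minus the $\FDP+\FNP$ loss for support $S$. For each inner index $j$, the move contributes $B_jB_k/4$ to $H_j$. It contributes $(-\frac16+\frac1{12})B_jB_k$ to $K_j$. If $l\in S$, each inner index thus adds at least $1/12$ to $Y_l$, whether or not it belongs to $S$. At $\theta=0$, all $K_i$ vanish and all $H_i$ are positive. So \eqref{eq:strict} holds, and the risk decreases at every $\theta\ne0$. At $\theta=0$ it is unchanged.

\emph{Step 4: $n=4$.} The move $\mathsf m$ contributes $-B_jB_k/12$ to $K$ for each inner index and $+B_jB_k/12$ for each outer index. Fix $i$, let $S=[4]\setminus\{i\}$, and consider $-K_i$ on $\R^S$. For $l\in S$, let $j,k$ be the two remaining indices. Summing over the three choices of $h$ gives
\[
Y_l\ge\bigl(\tfrac1{12}-C\eta\bigr)(O_jB_k+O_kB_j)-\bigl(\tfrac1{12}+C\eta\bigr)B_jB_k\ge\tfrac1{24}
\]
for small $\eta$. By Step~2, $K_i<0$ on $\R^S\setminus\{0\}$. This proves the assertion about the FDR.

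It remains to verify \eqref{eq:goal}. The move $\mathsf m$ does not affect any $H_i$. The move $\mathsf s$ contributes at least $\frac12(B_j-D_j+B_k-D_k)$ to $H_j+H_k$. It contributes $-\frac12(B_j-D_j)$ to $H_k$ when $\theta_k=0$. The error from one assignment of roles is at most
\[
C\eps F_1(\theta_l)\,O_h\,q(\theta_j,\theta_k)\,e^{\beta(|\theta_j|+|\theta_k|)}.
\]
Here $O_h\le1+Cq(\theta_h)e^{C|\theta_h|}$ and $q(\theta_h)q(\theta_j,\theta_k)\le q_*$. So, for a suitable $\Gamma$, each of the functions $-H_i$ on $\R^S$ with $S=[4]\setminus\{i\}$, and $\sum_iH_i$ with $S=[4]$, is at least
\[
\kappa W_0^S-C\eps E_0^S+\gamma f,
\]
where $f$ is the corresponding contribution of $v^*$. By Lemma~\ref{lem:compare}, $E_0^S-f\le A'W_0^S$. Taking $\gamma$ small and $C\eps\le\gamma$ makes these bounds positive for $\theta\ne0$. Since also $H_i(0)=0$, \eqref{eq:goal} holds.
\end{proof}

\end{document}
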